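\documentclass{article}
\usepackage[margin=1.2in,letterpaper]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,algorithm,algorithmic}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\A}{\mathcal{A}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\C}{\mathcal{C}}
\newcommand{\Net}{\mathcal{N}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\B}{\mathbb{B}}
\newcommand{\CH}{\mathrm{CH}}
\newcommand{\clip}{\operatorname{clip}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\ys}{y^\star}

\begin{document}
\title{Online Gradient Boosting with Scalar Weak Learners}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The theory of online gradient boosting allows predictions in $\R^d$, but assumes that the weak learner already predicts in $\R^d$. We ask how many weak learners are needed when each predicts a single number. With $N$ calls per round, using one learner per coordinate in each stage gives average regret of order $d/N$. We give an algorithm whose average regret on smooth convex losses is of order $N^{-1/3}$ in every dimension, and we prove that the exponent is optimal. More precisely, once the horizon $T$ exceeds a fixed polynomial in $N$, the optimal average regret is
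\[
\Theta\left(\frac1N+\min\left\{\frac{d}{N\log T},\ \frac{1}{(N\log T)^{1/3}}\right\}\right).
\]
In high dimension, recovering the rate $1/N$ of vector-valued weak learners therefore takes $2^{\Omega(N^2)}$ rounds. For deterministic scalar weak learners, we show that the rate $1/N$ is attained after polynomially many rounds and cannot be improved.
\end{abstract}

\section{Introduction}

Gradient boosting \cite{Friedman} builds an accurate regressor by adding up simple ones, each trained on the gradient of the loss. Beygelzimer, Hazan, Kale and Luo \cite{BHKL} carried the method over to online learning. They showed that $N$ copies of an online learner for linear losses compete with the convex hull of the base class on smooth convex losses, at a cost of $O(1/N)$ in average regret. They also showed that this cost is unavoidable for randomized weak learners, while a single copy suffices for deterministic ones.

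These bounds hold for predictions in $\R^d$ and do not depend on $d$. The reason is that the weak learner is assumed to be vector-valued, so the work of finding good directions in the output space is left to it. Many base learners predict only one number, and boosting libraries commonly handle multiple outputs by fitting a separate learner to each coordinate in every stage \cite{SketchBoost}. A budget of $N$ calls then pays for $N/d$ stages. The resulting bound, of order $d/N$, says nothing when there are more outputs than learners.

This raises a natural question. \emph{How many scalar weak learners does it take to boost a vector-valued predictor, and must the number grow with the dimension?}

Our main result is that, for the Euclidean norm, $O(\epsilon^{-3})$ scalar learners give average regret $\epsilon$ in every dimension, and that the exponent $3$ is optimal. The algorithm has about $1/\epsilon$ stages. Each stage finds online about $1/\epsilon^2$ directions that account for its gradients, and assigns one learner to each. The lower bound shows that these two costs must multiply, even if the booster chooses its calls adaptively, combines the answers nonlinearly, and retrains on past data for polynomially many steps. We determine the optimal regret up to a constant factor, including its dependence on $d$ and $\log T$.

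We also settle the case of deterministic weak learners. A single copy no longer suffices, but a different algorithm needs only one call per stage to form its prediction. The table gives the leading term of the optimal average regret when $d$ is unrestricted.

\begin{center}
\begin{tabular}{lcc}
\toprule
Weak learner & Deterministic & Randomized\\
\midrule
Vector-valued \cite{BHKL} & $0$ & $\Theta(1/N)$\\
Scalar (this paper) & $\Theta(1/N)$ & $\Theta\big(1/N+(N\log T)^{-1/3}\big)$\\
\bottomrule
\end{tabular}
\end{center}

\subsection{Related Work}

Later work on online gradient boosting includes faster rates under an edge assumption \cite{Hu} and weak learners with multiplicative guarantees \cite{HazanSingh}. Noarov and Roth \cite{NR} recently showed that, for scalar outcomes and squared loss, one weak learner with a pathwise regret bound suffices to compete with the span. In these works the weak learner has as many outputs as the booster.

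In the batch setting, Joly, Wehenkel and Geurts \cite{Joly} fit scalar trees to random projections of the residuals and prove convergence on the training set. This is the earlier work closest to our question. Chapelle et al.\ \cite{PGB} also boost scalar functions with vector coefficients, and Iosipoi and Vakhrushev \cite{SketchBoost} sketch the gradients to speed up the search for tree splits. Hsu et al.\ \cite{Hsu} reduce the number of scalar regressions when the labels are sparse. Brukhim et al.\ \cite{Brukhim} study how the cost of multiclass boosting depends on the number of classes. We know of no earlier dimension-free regret bound for boosting black-box scalar learners, and of no lower bound beyond the $\Omega(1/N)$ of \cite{BHKL}.

We use several known tools. The stages follow the Frank--Wolfe analysis \cite{FW} used in \cite{BHKL}. Directions are collected as in the online PCA algorithm of Boutsidis et al.\ \cite{OPCA} (see also \cite{KL}), and coordinates are flattened by a random rotation, in the spirit of \cite{AC}. The factor $\log T$ has the same geometric origin as the $\sqrt{d/\log d}$ barrier for approximating the diameter of a convex body from an oracle \cite{Brieden}. Our hard weak learner is built on the $q$-norm algorithm \cite{Gentile}. We bound what its answers reveal through Fisher information, as in \cite{Aras,Barnes}. The deterministic algorithm combines a simplified form of the forecaster of \cite{NR} with online learning of density matrices \cite{WK}.

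\section{Setup}

Throughout, $\|\cdot\|$ is the Euclidean norm, $\B^d$ is the unit ball of $\R^d$, and $\Pi$ is projection onto the unit ball. We write $\clip$ for projection onto $[-1,1]$ and $\circ$ for the coordinatewise product.

An adversary fixes examples $x_1,\dots,x_T\in\X$ and losses $\ell_1,\dots,\ell_T:\R^d\to\R$ in advance. In round $t$ the booster sees $x_t$, predicts $y_t\in\R^d$, and then sees $\ell_t$.

Let $\F$ be a class of functions $\X\to[-1,1]$. As in \cite{BHKL}, we assume that it contains $0$ and is closed under negation. A \emph{scalar weak learner} $\A$ with nondecreasing regret bound $R$ makes predictions in $[-1,1]$ and is updated with coefficients $g_t\in[-1,1]$. On every fixed sequence of any length $m$, it satisfies
\begin{equation}\label{eq:weak}
\E\sum_{t=1}^m g_t\big(\A(x_t)-f(x_t)\big)\ \le\ R(m)\qquad\text{for all }f\in\F.
\end{equation}

The booster has access to $\F$ only through copies of $\A$, which use independent randomness. A \emph{call} asks a copy for its prediction on an example received so far. The booster may follow a call by updating that copy on that example. Otherwise the copy is unchanged. Updates on $x_t$ take place only after $y_t$ has been predicted. A booster has \emph{budget} $N$ if it makes at most $N$ calls per round, including those made for training.

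\paragraph{Comparator function classes.}
The vector-valued base class is
\[
\F_d=\{x\mapsto f(x)v:\ f\in\F,\ v\in\B^d\}.
\]
Its convex hull $\CH(\F_d)$ consists of the finite ensembles $\sum_j f_j(x)v_j$ with $\sum_j\|v_j\|\le1$. The \emph{regret} of a booster is
\[
\sup_{\phi\in\CH(\F_d)}\ \E\sum_{t=1}^T\big(\ell_t(y_t)-\ell_t(\phi(x_t))\big).
\]
This is the benchmark of \cite{BHKL} for the $1$-bounded class $\F_d$. The difference is that we are given a learner for $\F$ rather than for $\F_d$.

\paragraph{Loss function classes.}
Let $\C_\beta$ be the class of convex, $1$-Lipschitz, $\beta$-smooth functions on $\R^d$. For example, $\C_1$ contains the multiclass logistic loss divided by $\sqrt2$. For a label $\ys\in\B^d$, it also contains the function equal to $\frac14\|y-\ys\|^2$ when $\|y-\ys\|\le2$ and to $\|y-\ys\|-1$ otherwise. We call this the \emph{squared loss}. It satisfies
\begin{equation}\label{eq:sq}
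\ell(y)\ \ge\ \ell(\Pi y)\ =\ \tfrac14\|\Pi y-\ys\|^2\ \in\ [0,1].
\end{equation}

\paragraph{Standard facts.}
Consider at most $m$ rounds. Online gradient descent has regret at most $DG\sqrt m$ if the gradients have norm at most $G$ and the comparator is within distance $D$ of the starting point \cite{Zinkevich}. Hedge over $P$ experts with payoffs in $[-G,G]$ has regret at most $G\sqrt{2m\ln P}$, and loses only a constant factor if $m$ is unknown \cite{CBL}.

If $u$ is uniform on the unit sphere of $\R^k$, $\theta$ is a unit vector and $q$ is even, then $\E(\theta\cdot u)^q=(q-1)!!/\big(k(k+2)\cdots(k+q-2)\big)$. Consequently,
\begin{equation}\label{eq:sphere}
\big(\E(\theta\cdot u)^q\big)^{2/q}\le\min\{1,q/k\},
\qquad
\E e^{\lambda\theta\cdot u}\le e^{\lambda^2/(2k)}\quad\text{for all }\lambda\in\R.
\end{equation}

\section{Online Boosting Algorithms}

Algorithm~\ref{alg:main} has $n$ stages with $k$ scalar learners each. Every learner is called and updated once per round.

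\begin{algorithm}[h]
\caption{Online Gradient Boosting for $\CH(\F_d)$ with scalar weak learners}
\label{alg:main}
\begin{algorithmic}[1]
\REQUIRE Number of stages $n$, number of directions $k$.
\STATE Let $\eta_i=\frac2{i+1}$ and $\tau=\sqrt{2\ln(16k)/k}$.
\STATE For each stage $i$, create copies $\A^{i,1},\dots,\A^{i,k}$ and draw a uniformly random orthogonal matrix $Q^i\in\R^{k\times k}$. Set $w^i\in\R^k$, $U^i\in\R^{d\times k}$ and $\Gamma^i\in\R^{d\times d}$ to zero.
\FOR{$t=1$ \textbf{to} $T$}
\STATE Receive $x_t$ and set $y_t^0=0$.
\FOR{$i=1$ \textbf{to} $n$}
\STATE Let $h^i=(\A^{i,j}(x_t))_{j\le k}$ and $y_t^i=(1-\eta_i)y_t^{i-1}+\eta_iU^i(Q^i)^\top(w^i\circ h^i)$.
\ENDFOR
\STATE Predict $y_t=y_t^n$ and receive $\ell_t$.
\FOR{$i=1$ \textbf{to} $n$}
\STATE Let $g=\nabla\ell_t\big((1-\eta_i)y_t^{i-1}\big)$, $a=Q^i(U^i)^\top g$ and $r=g-U^i(U^i)^\top g$.
\STATE Update each $\A^{i,j}$ with coefficient $\clip(a_j/\tau)$.
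\STATE Set $w^i\leftarrow\Pi\big(w^i-(a\circ h^i)/\sqrt T\big)$ and $\Gamma^i\leftarrow\Gamma^i+rr^\top$.
\WHILE{$\Gamma^i$ has a unit eigenvector $u$ with eigenvalue $\mu\ge T/k$}
\STATE Write $u$ into the first zero column of $U^i$, and set $\Gamma^i\leftarrow\Gamma^i-\mu uu^\top$.
\ENDWHILE
\ENDFOR
\ENDFOR
\end{algorithmic}
\end{algorithm}

Each stage turns its scalar learners into a vector-valued one in three steps.
\begin{enumerate}
\item The matrix $U^i$ collects the directions in which the gradients have been large. The part of the gradients that it misses has average correlation $O(1/\sqrt k)$ with every function in $\F_d$.
\item The rotation $Q^i$ spreads each gradient evenly over the learners. This keeps their regrets from adding up to $\sqrt k\,R(T)$.
\item The vector $w^i$ learns how much weight to give each learner.
\end{enumerate}
The average error is of order $1/n+1/\sqrt k$ and the cost is $nk$ calls. Balancing the two gives the following bound, proved in Section~\ref{sec:upper}.

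\begin{theorem}\label{thm:main}
Let $n=\lfloor N^{1/3}\rfloor$ and $k=n^2$. Algorithm~\ref{alg:main} has budget $N$. For every $d$, its regret on losses in $\C_\beta$ is at most
\[
\frac{8\beta+2}{\lfloor N^{1/3}\rfloor}\,T+\sqrt{2\ln(16N)}\,R(T)+2\sqrt T.
\]
\end{theorem}

A booster with a long horizon can do slightly better, by training many copies and calling only the most useful ones. The next theorem shows that this saves a factor of $\log T$ in the number of calls, and that no further saving is possible. Define
\[
\epsilon(N,d,q)=\frac1N+\min\left\{\frac{d}{Nq},\ \frac1{(Nq)^{1/3}}\right\}.
\]

\begin{theorem}\label{thm:tight}
Let $T$ exceed an absolute constant, and let $N\le T^{1/8}$. Consider losses in $\C_1$, and all classes $\F$ with weak learners satisfying $R(m)\le T^{1/8}\sqrt m$. The optimal worst-case regret of a booster with budget $N$ is
\[
\Theta\big(T\,\epsilon(N,d,\log T)\big).
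\]
The lower bound already holds for the squared loss and a weak learner with $R(m)=O(\sqrt{m\log T})$.
\end{theorem}

The lower bound is proved in Section~\ref{sec:lower} and the upper bound in Section~\ref{sec:long}.

\paragraph{Using a deterministic weak learner.}
If $\A$ is deterministic, then \eqref{eq:weak} continues to hold when $g_t$ depends on $\A(x_t)$. In Section~\ref{sec:det} we use such feedback to make the outputs of the learners reveal the useful directions.

\begin{theorem}\label{thm:det}
Suppose that $\A$ is deterministic and $R(m)\le C\sqrt m$, where $C\ge1$. If $T\ge52C^2N^{11}$, then for every $d$ there is a booster with budget $N$ and regret at most $17T/N$ on losses in $\C_1$.

Conversely, let $d\ge2N$. For every $T$ and every booster with budget $N$, there are a class $\F$, a deterministic weak learner with $R(m)=O(\sqrt{m\log(2N)})$, and a sequence of examples and squared losses on which the regret is at least $T/(208N)$.
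\end{theorem}

We have not optimized the polynomial requirements on $T$ in these two theorems.

\section{Analysis}

\subsection{Removing the dimension}\label{sec:upper}

All our algorithms use the same stages and differ in the learner placed in each stage. Fix the horizon $T$ and let $\alpha>0$. An \emph{$\alpha$-learner in dimension $k$ with regret $\rho$} sees $x_t$, outputs $p_t\in\R^k$, and then sees $g_t\in\B^k$. On every fixed sequence it satisfies
\begin{equation}\label{eq:stage}
\E\sum_{t=1}^T\big(g_t\cdot p_t+\alpha\|p_t\|^2\big)\ \le\ \sum_{t=1}^Tf(x_t)\,g_t\cdot v+4\alpha T+\rho
\qquad\text{for all }f\in\F,\ v\in\B^k.
\end{equation}
If $\|p_t\|\le2$ always, it suffices to prove \eqref{eq:stage} without the two terms involving $\alpha$.

\begin{lemma}\label{lem:stages}
For $i\le n$, let $p_t^i$ be the outputs of a $\frac{\beta}{i+1}$-learner in dimension $d$ with regret $\rho$, where the learners use independent randomness. Set $y_t^0=0$ and $y_t^i=(1-\eta_i)y_t^{i-1}+\eta_ip_t^i$. Give learner $i$ the vector $g_t^i=\nabla\ell_t((1-\eta_i)y_t^{i-1})$. Then predicting $y_t^n$ has regret at most $8\beta T/(n+1)+\rho$ on losses in $\C_\beta$.
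\end{lemma}

\begin{proof}
Fix $\phi\in\CH(\F_d)$ and let $\Delta_i=\E\sum_t(\ell_t(y_t^i)-\ell_t(\phi(x_t)))$. Write $\bar y=(1-\eta_i)y_t^{i-1}$. Smoothness and convexity give, respectively,
\begin{align*}
\ell_t(y_t^i)&\le\ell_t(\bar y)+\eta_i\big(g_t^i\cdot p_t^i+\tfrac{\beta}{i+1}\|p_t^i\|^2\big),\\
\ell_t(\bar y)+\eta_i\,g_t^i\cdot\phi(x_t)&\le\ell_t\big(\bar y+\eta_i\phi(x_t)\big)\le(1-\eta_i)\ell_t(y_t^{i-1})+\eta_i\ell_t(\phi(x_t)).
\end{align*}
The sequence $(g_t^i)_t$ is fixed once we condition on the randomness of the earlier stages. So \eqref{eq:stage} applies, and it extends to $\phi$ by linearity. Hence
\[
\Delta_i\le(1-\eta_i)\Delta_{i-1}+2\beta\eta_i^2T+\eta_i\rho.
\]
Multiplying by $i(i+1)$ gives $i(i+1)\Delta_i\le(i-1)i\Delta_{i-1}+8\beta T+2i\rho$. Summing over $i\le n$ proves the claim.
\end{proof}

\begin{lemma}\label{lem:sketch}
An $\alpha$-learner in dimension $k$ with regret $\rho$ yields an $\alpha$-learner in any dimension $d$ with regret $\rho+T/\sqrt k+\sqrt T$, without additional calls.
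\end{lemma}

\begin{proof}
Maintain $U$ and $\Gamma$ as in Algorithm~\ref{alg:main}, and let $U_t$ be the matrix at the start of round $t$. When the given learner outputs $p_t$, output $U_tp_t$. Then give that learner the vector $g_t'=U_t^\top g_t$, and put $r_t=g_t-U_tg_t'$.

By induction, the nonzero columns of $U$ are orthonormal and orthogonal to the range of $\Gamma$. Each removed eigenvalue $\mu_j$ is at least $T/k$, and the total trace added to $\Gamma$ is at most $T$. So at most $k$ columns are ever filled. Every eigenvalue of $\Gamma$ is below $T/k$ at the start of a round, so $\mu_j\le T/k+1$. By orthogonality,
\[
\sum_tr_tr_t^\top=\Gamma_{\rm final}+\sum_j\mu_ju_ju_j^\top\ \preceq\ (T/k+1)I.
\]
For $f\in\F$ and $v\in\B^d$, Cauchy--Schwarz now gives
\[
\Big|\sum_tf(x_t)\,r_t\cdot v\Big|\le\sqrt{T(T/k+1)}\le T/\sqrt k+\sqrt T.
\]
Let $v'=U_{T+1}^\top v\in\B^k$. Filled columns never change, and $g'_t$ vanishes on the columns not yet filled. Thus $g_t\cdot v=g_t'\cdot v'+r_t\cdot v$. Also $g_t\cdot U_tp_t=g_t'\cdot p_t$ and $\|U_tp_t\|\le\|p_t\|$. Applying \eqref{eq:stage} with $v'$ finishes the proof.
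\end{proof}

\begin{lemma}\label{lem:rotate}
For every $\alpha$, there is an $\alpha$-learner in dimension $k$ that makes $k$ calls per round and has regret $\sqrt{2\ln(16k)}\,R(T)+T/\sqrt k+\sqrt T$.
\end{lemma}

\begin{proof}
As in Algorithm~\ref{alg:main}, let $h_t$ be the outputs of $k$ copies, and output $p_t=Q^\top(w_t\circ h_t)\in\B^k$. Put $a_t=Qg_t$ and $\bar a_{tj}=\tau\clip(a_{tj}/\tau)$. Copy $j$ is updated with $\bar a_{tj}/\tau$, and $w_t$ follows online gradient descent on $\B^k$ with gradients $a_t\circ h_t$.

Fix $f$ and $v$. Let $v'=Qv$, and let $\sigma_j$ be the sign of $v'_j$. Comparing $w_t$ with the vector $(|v_j'|)_j$, we get
\begin{align*}
\sum_tg_t\cdot\big(p_t-f(x_t)v\big)
&\le\sqrt T+\sum_j|v_j'|\sum_ta_{tj}\big(h_{tj}-\sigma_jf(x_t)\big)\\
&\le\sqrt T+\sum_j|v_j'|\sum_t\bar a_{tj}\big(h_{tj}-\sigma_jf(x_t)\big)+2\sum_t\|a_t-\bar a_t\|.
\end{align*}
Given $Q$, the double sum has expectation at most $\sqrt k\,\tau R(T)$ by \eqref{eq:weak}. By \eqref{eq:sphere} we have $\Pr[|a_{tj}|>s]\le2e^{-ks^2/2}$, so
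\[
\E\|a_t-\bar a_t\|^2\le k\int_0^\infty4s\,e^{-k(\tau+s)^2/2}\,ds\le4e^{-k\tau^2/2}=\frac1{4k}.
\]
The last term therefore has expectation at most $T/\sqrt k$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Algorithm~\ref{alg:main} is the composition of the three lemmas. For any $n$ and $k$, its regret is at most
\begin{equation}\label{eq:general}
\frac{8\beta T}{n+1}+\frac{2T}{\sqrt k}+\sqrt{2\ln(16k)}\,R(T)+2\sqrt T.
\end{equation}
Substitute $k=n^2$ and note that $nk\le N$.
\end{proof}

\subsection{The lower bound}\label{sec:lower}

We prove the lower bound for boosters that may do far more training than their budget would allow.

\begin{theorem}\label{thm:lb}
Consider a booster that makes at most $N$ calls in each round before predicting, and at most $M\ge1$ updates in total. Let $q=2\lceil\log_2(2MNT)\rceil$. There are a finite class $\F$, a weak learner with $R(m)=O(\sqrt{qm})$, and a sequence of examples and squared losses on which the regret is at least
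\[
\frac{T}{1200}\,\epsilon(N,d,q)-1.
\]
\end{theorem}

Taking $M=NT$ gives the lower bound in Theorem~\ref{thm:tight}. The theorem also shows that, for $d\ge N^2$ and $T\ge N$, regret $O(T/N)$ requires $MNT\ge2^{\Omega(N^2)}$.

The idea is to hide an orthonormal basis of $\R^k$ and let each base function predict the label along one basis vector. Together these functions reduce the loss by order $k^{-1/2}$. A booster that does not know the basis can only pose scalar problems on which they all do poorly. The weak learner can therefore match them while giving a very faint signal, which does not depend on the basis. Each answer reduces the loss by $O(q/k^2)$, so about $k^{3/2}/q$ answers are needed.

\begin{proof}
Fix an integer $k\le\min\{d,Nq\}$ and a number $0<\kappa\le1/4$, to be chosen at the end. Put $\gamma=\min\{1,q/k\}$, and regard $\R^k$ as a subspace of $\R^d$. We draw an instance at random and bound the regret on average.

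\medskip\noindent\emph{The instance.}
Let $x_t=t$. Draw independent standard Gaussian vectors $z_1,\dots,z_T\in\R^k$, and let the labels be $\ys_t=z_t/\|z_t\|$. Independently, draw a uniformly random orthonormal basis $u_1,\dots,u_k$. Define
\[
f_j(t)=\kappa\sin(z_t\cdot u_j),\qquad
\F=\{0,\pm f_1,\dots,\pm f_k\},\qquad
\phi=\frac1k\sum_{j=1}^kf_ju_j\in\CH(\F_d).
\]
The norm $\|z_t\|$ is independent of $\ys_t$. It satisfies $\E\|z_t\|^3=(k+1)\E\|z_t\|$ and $\E\|z_t\|\ge\sqrt{2k/\pi}\ge\frac34\sqrt k$. Using $s\sin s\ge s^2-s^4/6$, we obtain
\begin{equation}\label{eq:comp}
\E[\ys_t\cdot\phi(t)]\ge\kappa\left(\frac{\E\|z_t\|}{k}-\frac{\E\|z_t\|^3}{2k(k+2)}\right)\ge\frac{3\kappa}{8\sqrt k},
\qquad
\|\phi(t)\|^2\le\frac{\kappa^2}k.
\end{equation}
Since $\kappa\le1/4$, it follows that
\begin{equation}\label{eq:comploss}
\E\|\phi(t)-\ys_t\|^2\le1-\frac{\kappa}{2\sqrt k}.
\end{equation}

\medskip\noindent\emph{The weak learner.}
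Let $\E_u$ and $\|\cdot\|_q$ denote expectation and the $L_q$ norm for the uniform distribution on the unit sphere of $\R^k$. A copy that has received the updates $(t_1,g_1),\dots,(t_m,g_m)$ forms
\[
c_m(u)=-\sum_{i=1}^mg_i\sin(z_{t_i}\cdot u),\qquad
\Psi_m=\sqrt{\|c_m\|_q^2+q(m+1)},\qquad
w_m=\frac{c_m^{\,q-1}}{\|c_m\|_q^{q-2}\,\Psi_m},
\]
with $w_m=0$ if $c_m=0$. Note that $\|w_m\|_{q/(q-1)}=\|c_m\|_q/\Psi_m\le1$. When called on example $t$, the copy returns a fresh random sign with mean $\mu_m(z_t)$, where
\[
\mu_m(z)=2\kappa\,\E_u\big[w_m(u)\sin(z\cdot u)\big]\in[-\tfrac12,\tfrac12].
\]
There is one exception. If after some update $\max_j|c_m(u_j)|>2\|c_m\|_q$, the copy raises an \emph{alarm}. From then on it predicts with a fresh instance of Hedge over $\F$.

We check that this is a valid weak learner for every realization of the instance. Let $\delta_m=c_{m+1}-c_m$, so that $\|\delta_m\|_q\le1$. The function $\frac12\|\cdot\|_q^2$ is $(q-1)$-smooth on $L_q$ (the inequality behind the $q$-norm algorithm \cite{Gentile}). This gives
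\[
\Psi_{m+1}^2\le\Psi_m^2+2\Psi_m\E_u[w_m\delta_m]+2q.
\]
By concavity of the square root, $\Psi_{m+1}\le\Psi_m+\E_u[w_m\delta_m]+\sqrt{q/(m+1)}$. Sum these inequalities, using $\Psi_0=\sqrt q$ and $\Psi_m\ge\|c_m\|_q$. For $m\ge1$ we get
\[
\sum_{i=1}^mg_i\mu_{i-1}(z_{t_i})=-2\kappa\sum_{i=0}^{m-1}\E_u[w_i\delta_i]\le-2\kappa\|c_m\|_q+6\kappa\sqrt{qm}.
\]
The best function in $\F$ has loss $-\kappa\max_j|c_m(u_j)|$. So the regret is at most $6\kappa\sqrt{qm}$ as long as there has been no alarm. The update that causes the alarm adds at most $1$. Hedge then adds $O(\sqrt{m\ln(2k+1)})$, which is $O(\sqrt{qm})$. This bound on the conditional means holds on every path, so by Azuma's inequality the learner also has a high-probability guarantee, as required in \cite{BHKL}.

\medskip\noindent\emph{The basis stays hidden.}
Consider the \emph{ideal process}, in which the booster is run with alarms ignored. We couple it with the real process so that they agree until the first alarm. The ideal process is independent of $u_1,\dots,u_k$. Each $u_j$ is uniform on the sphere, so Markov's inequality gives $\Pr[|c(u_j)|>2\|c\|_q]\le2^{-q}$ for each function $c$ that the process forms. At most $M$ such functions are tested. Using $k\le Nq$ and $q\le2^{q/2}$,
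\begin{equation}\label{eq:alarm}
\Pr[\text{some alarm}]\le Mk2^{-q}\le MN2^{-q/2}\le1/T.
\end{equation}

\medskip\noindent\emph{Each answer carries little information.}
Work in the ideal process and fix a round $t$. Condition on the booster's random bits, on $z_1,\dots,z_{t-1}$, and on all answers from earlier rounds. The vector $z=z_t$ is still standard Gaussian. Let $o=(o_1,\dots,o_N)$ be the answers received in round $t$ before the prediction, padded with fair signs if necessary.

No copy has yet been updated on $x_t$. So given $o_1,\dots,o_{i-1}$, the function $w$ used in the $i$th call is fixed. If the call is on an earlier example, its mean does not depend on $z$. Otherwise its mean is $\mu(z)=2\kappa\E_u[w(u)\sin(z\cdot u)]$. For every $z$ and every unit vector $\theta$, H\"older's inequality and \eqref{eq:sphere} give
\[
|\theta\cdot\nabla\mu(z)|=2\kappa\,\big|\E_u[w(u)\cos(z\cdot u)\,\theta\cdot u]\big|\le2\kappa\sqrt\gamma.
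\]
Given $z$, the scores $\nabla_z\ln\Pr[o_i\mid o_{<i},z]$ are martingale differences. Each has conditional second moment $\|\nabla\mu\|^2/(1-\mu^2)\le6\kappa^2\gamma$. Therefore
\begin{equation}\label{eq:fisher}
\E\big\|\nabla_z\ln\Pr[o\mid z]\big\|^2\le6N\kappa^2\gamma.
\end{equation}

Let $\nu$ be the standard Gaussian law, and let $\nu_o$ be the law of $z$ given $o$. The Gaussian logarithmic Sobolev inequality \cite{Gross} states that
\[
\mathrm{KL}(\nu_o\|\nu)\le\tfrac12\,\E_{\nu_o}\big\|\nabla\ln(d\nu_o/d\nu)\big\|^2.
\]
The density $d\nu_o/d\nu$ is proportional to $\Pr[o\mid z]$, so \eqref{eq:fisher} gives $\E\,\mathrm{KL}(\nu_o\|\nu)\le3N\kappa^2\gamma$.

Let $\hat y=\E[\ys_t\mid o]$. Under $\nu$ the label is uniform on the sphere. The variational formula for relative entropy and \eqref{eq:sphere} give $\theta\cdot\hat y\le\mathrm{KL}(\nu_o\|\nu)+\|\theta\|^2/(2k)$ for all $\theta\in\R^k$. Choosing $\theta=k\hat y$, we conclude that
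\begin{equation}\label{eq:gain}
\E\|\hat y\|^2\le\frac2k\,\E\,\mathrm{KL}(\nu_o\|\nu)\le\frac{6N\kappa^2\gamma}{k}.
\end{equation}
The conditional mean minimizes squared error. Hence $\E\|\Pi y_t-\ys_t\|^2\ge1-6N\kappa^2\gamma/k$ in the ideal process.

\medskip\noindent\emph{Choosing the parameters.}
By \eqref{eq:sq} and \eqref{eq:alarm}, passing to the real process changes the expected total loss of the projected predictions by at most $1$. Together with \eqref{eq:comploss}, this shows that some instance has regret at least
\[
\frac T4\left(\frac{\kappa}{2\sqrt k}-\frac{6N\kappa^2\gamma}k\right)-1.
\]
For $\kappa=\sqrt k/(24N\gamma)$, this equals $T/(384N\gamma)-1$.

The choice $k=1$ has $\kappa\le1/24$ and gives $T/(384N)-1$. Now let $k=\min\{d,\lfloor(Nq)^{2/3}\rfloor\}$. If $k\ge q$, then $\kappa=k^{3/2}/(24Nq)\le1/24$, and we get $Tk/(384Nq)-1$. If $k<q$, this bound already follows from the first. Finally, $\max\{1/N,\,k/(Nq)\}\ge\epsilon(N,d,q)/3$.
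\end{proof}

\subsection{Matching the lower bound}\label{sec:long}

Our remaining algorithms make few calls to predict but many to train. We first show that training can be spread over time. The argument uses the standard devices of sampling one round per block \cite{AK} and alternating two instances to absorb a delay \cite{WO}.

\begin{lemma}\label{lem:spread}
Let $J=\lfloor T/(2K)\rfloor\ge1$. Suppose a booster for horizon $J$ has regret at most $\epsilon J$ and makes at most $K$ calls per round. Suppose also that it makes at most $N-1$ calls, and no updates, before predicting in each round. Then there is a booster for horizon $T$ with budget $N$ and regret at most $\epsilon T+2K$.
\end{lemma}

\begin{proof}
Split the first $2JK$ rounds into blocks of length $K$. Two instances of the given booster serve the odd and the even blocks. The serving instance answers each example of its block as if it were its next example, without changing its state. One uniformly random round of the block is stored. During the following block, that instance carries out a full round on the stored example and loss, at the pace of one call per round. This respects the budget.

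Given the sampled rounds, each instance runs on a fixed sequence of length $J$. For any comparator, the expected excess loss in a block is $K$ times the expected excess loss of the instance on the sampled round. The blocks therefore contribute at most $2K\epsilon J\le\epsilon T$. In the fewer than $2K$ remaining rounds we predict $0$, at a cost of at most $1$ each.
\end{proof}

The next lemma lets one call serve $b$ coordinates.

\begin{lemma}\label{lem:net}
For every $\alpha$ and all positive integers $S,b$, there is an $\alpha$-learner in dimension $Sb$ whose regret at horizon $J$ is
\[
2\sqrt J+\sqrt S\,\big(2R(J)+4\sqrt{bJ}\big).
\]
It makes $S$ calls before its output and at most $S5^b$ calls per round in total.
\end{lemma}

\begin{proof}
Let $\Net$ be a $\frac12$-net of the unit sphere of $\R^b$ with $|\Net|\le5^b$. Its convex hull contains $\frac12\B^b$. Split the coordinates into $S$ groups of size $b$, and write $g_t^j$ and $v^j$ for the parts of $g_t$ and $v$ in group $j$.

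For each $j$ and each $u\in\Net$, train a copy $\A^{j,u}$ with the coefficients $g_t^j\cdot u$. In group $j$, run Hedge over $\Net$ with losses $(g_t^j\cdot u)\A^{j,u}(x_t)$. To predict, sample $u$ from Hedge and put $o_t^j=2\A^{j,u}(x_t)\,u$. The other copies are called only after the output. Every unit vector $e\in\R^b$ is a convex combination of points of $2\Net$. So the guarantee of Hedge and \eqref{eq:weak} give
\[
\E\sum_tg_t^j\cdot o_t^j\le\sum_tf(x_t)\,g_t^j\cdot e+2R(J)+4\sqrt{bJ}.
\]
Output $p_t=(w_{tj}o_t^j)_{j\le S}$, which has norm at most $2$. Here $w_t$ follows online gradient descent on $\B^S$ with gradients $(g_t^j\cdot o_t^j)_j$, whose norms are at most $2$. Compare $w_t$ with the vector $(\|v^j\|)_j$, and take $e$ in the direction of $v^j$ in group $j$. The claim follows from $\sum_j\|v^j\|\le\sqrt S$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:tight}]
Only the upper bound remains. Predicting $0$ has regret at most $T$, so we may assume $N\ge5$. Let $N'=N-1$, $b=\lfloor\frac18\log_5T\rfloor\ge1$ and $K=N5^b\le T^{1/4}$. Then $J=\lfloor T/(2K)\rfloor=\Omega(T^{3/4})$. We use the learner of Lemma~\ref{lem:net} in each of $n$ stages, with $nS\le N'$, and then apply Lemmas~\ref{lem:stages} and~\ref{lem:spread}. We take the better of two choices.
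\begin{enumerate}
\item Let $S=\lceil d/b\rceil$ and $n=\lfloor N'/S\rfloor$, and pad $\R^d$ with zero coordinates. The stages contribute average regret $8/(n+1)=O(1/N+d/(Nb))$. If $n=0$, predicting $0$ meets this bound.
\item Let $n=\lfloor\min\{N'/2,(N'b/2)^{1/3}\}\rfloor$ and $S=\lceil n^2/b\rceil$, so that $nS\le n^3/b+n\le N'$. Apply Lemma~\ref{lem:sketch} with $k=Sb\ge n^2$. The stages and the dimension reduction contribute $8/(n+1)+1/\sqrt k=O(1/N+(Nb)^{-1/3})$.
\end{enumerate}
In both cases, the remaining terms of the average regret add up to
\[
O\left(\frac{\sqrt N\,(T^{1/8}+\sqrt b)}{\sqrt J}+\frac KT\right)=O(T^{-3/16})=O(1/N).\qedhere
\]
\end{proof}

\subsection{Deterministic weak learners}\label{sec:det}

We first turn a deterministic weak learner into a forecaster whose errors are nearly uncorrelated with $\F$. The following lemma is a simplified form of a result of Noarov and Roth \cite{NR}, and we include the proof for completeness.

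\begin{lemma}\label{lem:forecast}
Let $\A$ be deterministic with $R(m)\le C\sqrt m$, where $C\ge1$. Using one call per round, one can produce forecasts $h_t\in[-1,1]$ of targets $s_t\in[-1,1]$ such that, on every sequence of length at most $m$ and for every $f\in\F$,
\[
\Big|\sum_t(s_t-h_t)f(x_t)\Big|\le5C\sqrt m,
\qquad
\sum_th_t(h_t-s_t)\le5C\sqrt m.
\]
\end{lemma}

\begin{proof}
Let $a_t=\A(x_t)$. Run Hedge on the two gains $(s_t-h_t)a_t$ and $h_t(h_t-s_t)$, with weights $\lambda_t$ and $1-\lambda_t$. Forecast $h_t=\clip(\lambda_ta_t/(1-\lambda_t))$. The weighted gain is $(s_t-h_t)(\lambda_ta_t-(1-\lambda_t)h_t)$, which is nonpositive for every $s_t\in[-1,1]$. So each of the two total gains is at most $3\sqrt m$.

Update $\A$ with $(h_t-s_t)/2$. Since $\A$ is deterministic, \eqref{eq:weak} applies to the realized sequence and gives
\[
\sum_t(s_t-h_t)f(x_t)\le\sum_t(s_t-h_t)a_t+2C\sqrt m\le5C\sqrt m.
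\]
The same holds for $-f$.
\end{proof}

Suppose we forecast the negative gradient coordinatewise in some orthonormal basis. If the gradient is correlated with $f(x)v$, then by Lemma~\ref{lem:forecast} so is the vector of forecasts. Its second-moment matrix is therefore large in the direction $v$. The booster can observe this matrix and turn its basis towards $v$.

\begin{lemma}\label{lem:density}
Let $\A$ be as in Lemma~\ref{lem:forecast}, let $m=\lceil25C^2k^2\rceil$, and let $J\ge mk^2$. There is an $\alpha$-learner in dimension $k$ whose regret at horizon $J$ is $2J/\sqrt k+4J/(\alpha k)$. It makes one call before its output and $k$ calls per round in total.
\end{lemma}

\begin{proof}
Divide time into $L=\lceil J/m\rceil$ epochs of length at most $m$. In epoch $e$ we hold a density matrix $\Lambda_e$, that is, a positive semidefinite $k\times k$ matrix of trace one. Write $\Lambda_e=\sum_j\lambda_ju_ju_j^\top$ in an orthonormal eigenbasis. Start $k$ fresh forecasters with targets $s_{tj}=-g_t\cdot u_j$ and forecasts $h_{tj}$. Both bounds of Lemma~\ref{lem:forecast} are at most $m/k$.

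In each round, sample $j$ with probability $\lambda_j$ and output $p_t=h_{tj}u_j/(2\alpha)$. Afterwards, compute the other forecasts and update all $k$ forecasters. Let $h_t=\sum_jh_{tj}u_j$, and let $H_e=\sum_th_th_t^\top$, where the sum is over the epoch. The matrices $\Lambda_e$ follow online gradient ascent in the Frobenius norm, with gains $\tr(\Lambda H_e)$.

When $j$ is sampled, we have $4\alpha(g_t\cdot p_t+\alpha\|p_t\|^2)=2h_{tj}(h_{tj}-s_{tj})-h_{tj}^2$. The forecasts do not depend on the sampled indices. Summing over the epoch gives
\begin{equation}\label{eq:epoch}
4\alpha\,\E\sum_t\big(g_t\cdot p_t+\alpha\|p_t\|^2\big)\le\frac{2m}k-\tr(\Lambda_eH_e).
\end{equation}
The inequality $h^2\le s^2+2h(h-s)$ shows that $\|H_e\|_F\le\tr H_e\le3m$. The set of density matrices has diameter at most $\sqrt2$. Hence, for every $v\in\B^k$,
\begin{equation}\label{eq:oga}
\sum_e\tr(\Lambda_eH_e)\ge\sum_ev^\top H_ev-5m\sqrt L.
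\end{equation}
Next, for $f\in\F$ we have $(h_t\cdot v)^2\ge4\alpha f(x_t)\,h_t\cdot v-4\alpha^2$. Since $\sum_j|u_j\cdot v|\le\sqrt k$, the first bound of Lemma~\ref{lem:forecast} gives $|\sum_tf(x_t)(h_t+g_t)\cdot v|\le m/\sqrt k$ in each epoch. Thus
\begin{equation}\label{eq:reveal}
\frac1{4\alpha}\sum_ev^\top H_ev\ge-\sum_{t=1}^Jf(x_t)\,g_t\cdot v-\frac{Lm}{\sqrt k}-\alpha J.
\end{equation}
Combining \eqref{eq:epoch}--\eqref{eq:reveal} proves \eqref{eq:stage} with
\[
\rho=\frac{Lm}{\sqrt k}+\frac{2Lm/k+5m\sqrt L}{4\alpha}.
\]
Finally, $Lm\le2J$ and $L\ge k^2$, so $m\sqrt L\le2J/k$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:det}]
For the upper bound we may assume $N\ge2$. Take $n=N-1$, $k=N^2$ and $K=N^3$. The assumption on $T$ ensures that $J=\lfloor T/(2K)\rfloor\ge mk^2$. Stage $i$ has $\alpha=1/(i+1)\ge1/N$, so Lemma~\ref{lem:density} gives regret at most $6J/N$. Lemma~\ref{lem:sketch} adds at most $2J/N$, and Lemma~\ref{lem:stages} adds $8J/N$. By Lemma~\ref{lem:spread}, the final regret is at most $16T/N+2N^3\le17T/N$.

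For the lower bound, let $k=2N$ and $x_t=t$, and draw the vectors $z_t$ independently and uniformly from $[-1,1]^k$. Let $f_j(t)=z_{tj}$ and $\F=\{0,\pm f_1,\dots,\pm f_k\}$. The labels are $\ys_t=z_t/k$, which a member of $\CH(\F_d)$ predicts exactly. The weak learner outputs the weighted average given by Hedge over $\F$. Each call on $x_t$ before the prediction thus reveals one linear function of $z=z_t$, chosen according to the earlier answers.

Condition on the past and on the booster's random bits. By Gram--Schmidt, and giving the booster extra information if necessary, we may assume that it sees $\xi_i=\theta_i\cdot z$ for adaptively chosen orthonormal vectors $\theta_1,\dots,\theta_N$. Complete these to an orthonormal basis, as a function of $\xi_{\le N}$, and define $\xi_i=\theta_i\cdot z$ for all $i\le k$. The map $z\mapsto\xi$ is a bijection of $\R^k$ that preserves norms. It also preserves the standard Gaussian measure, under which each $\xi_i$ is standard normal given the earlier ones. It therefore preserves Lebesgue measure, and $\xi$ has differential entropy $2N\ln2$.

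Let $\hat z$ be $k$ times the first $k$ coordinates of $\Pi y_t$, and let $\zeta=(\xi_i-\theta_i\cdot\hat z)_{i>N}$. The shift depends only on $\xi_{\le N}$, so the pair $(\xi_{\le N},\zeta)$ has the same entropy as $\xi$. We have $\E\|\xi_{\le N}\|^2\le\E\|z\|^2=2N/3$. Entropy is subadditive and is maximized by Gaussians for a given second moment, so
\[
2N\ln2\le\frac N2\ln\Big(2\pi e\cdot\frac23\Big)+\frac N2\ln\Big(2\pi e\cdot\frac{\E\|\zeta\|^2}N\Big).
\]
Hence $\E\|z-\hat z\|^2\ge\E\|\zeta\|^2\ge24N/(2\pi e)^2\ge N/13$. By \eqref{eq:sq}, the expected loss in each round is at least $N/(52k^2)=1/(208N)$. Some realization of the instance is at least as hard as the average.
\end{proof}

\section{Variants of the boosting algorithms}

\subsection{Competing with the span}

To compete with ensembles $\sum_jf_jv_j$ satisfying $\sum_j\|v_j\|\le W$, run Algorithm~\ref{alg:main} on the losses $y\mapsto\ell_t(Wy)/W$ and multiply its predictions by $W$. These losses lie in $\C_{\beta W}$. The regret is therefore at most $W$ times the bound \eqref{eq:general} with $\beta W$ in place of $\beta$, which again does not depend on $d$.

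\subsection{Nonsmooth losses}

Without smoothness, the optimal exponent for randomized weak learners changes from $1/3$ to $1/4$.

\begin{corollary}
For convex $1$-Lipschitz losses and every $d$, there is a booster with budget $N$ and regret
\[
O\big(TN^{-1/4}+\sqrt{\log(2N)}\,R(T)+\sqrt T\big).
\]
Conversely, for the boosters and weak learners of Theorem~\ref{thm:lb} and $d\ge\sqrt{Nq}$, such losses can force regret $\Omega(T(Nq)^{-1/4})-1$.
\end{corollary}

\begin{proof}
Replace $\ell_t$ by its Moreau envelope $y\mapsto\min_{y'}\{\ell_t(y')+\frac\beta2\|y-y'\|^2\}$. The envelope lies in $\C_\beta$ and differs from $\ell_t$ by at most $1/(2\beta)$. The upper bound follows from \eqref{eq:general} with $n=k=\lfloor\sqrt N\rfloor$ and $\beta=\sqrt n$.

For the lower bound, use the construction of Theorem~\ref{thm:lb} with $k=\lceil\sqrt{Nq}\rceil$ and $\kappa=1/100$. Let $\lambda=2\kappa/\sqrt k$ and $\ell_t(y)=\|y-\lambda\ys_t\|$. By \eqref{eq:comp}, we have $\E\ell_t(\phi(t))\le\sqrt{7/8}\,\lambda\le0.94\lambda$.

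Projecting the booster's predictions onto $\lambda\B^d$ only lowers its loss, and makes the loss at most $1$. For such predictions in the ideal process, \eqref{eq:gain} gives
\[
\E\ell_t(y_t)\ge\lambda-\E[y_t\cdot\ys_t]\ge\lambda\big(1-\E\|\hat y\|\big)\ge\lambda(1-\sqrt6\,\kappa)\ge0.97\lambda.
\]
By \eqref{eq:alarm}, the regret on some instance is at least $0.03\lambda T-1$.
\end{proof}

\section{Conclusions and Future Work}

Scalar weak learners can be boosted online to a vector-valued predictor with no dependence on the number of outputs. For smooth losses and polynomial horizons, average regret $\epsilon$ takes $\epsilon^{-3}$ calls per round up to a logarithmic factor. If the weak learner is deterministic, it takes $\Theta(1/\epsilon)$ calls.

Several questions remain. The weak learner in Theorem~\ref{thm:lb} is improper, as the model of \cite{BHKL} permits, and we do not know the optimal rate for randomized learners that must predict with a member of $\F$. Our results concern the Euclidean norm, and other norms on the output space may lead to other exponents. Finally, it would be useful to find the shortest horizon at which deterministic learners reach the rate $1/N$.

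\end{document}
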